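\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cc}{\mathcal C}
\newcommand{\wc}{\mathcal W}
\newcommand{\uc}{\mathcal U}
\newcommand{\oc}{\mathcal O}
\newcommand{\nc}{\mathcal N}
\newcommand{\dc}{\mathcal D}
\newcommand{\hc}{\mathcal H}
\newcommand{\wh}{\widehat}
\newcommand{\tf}{\widehat T}
\newcommand{\xf}{\widehat x_f}
\newcommand{\bsi}{\boldsymbol\sigma}
\DeclareMathOperator{\dist}{dist}

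\title{Super-Hamiltonians and sufficiency in optimal control without invertibility of the projected flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Hamiltonian approach to sufficient conditions compares costs by means of the flow of a super-Hamiltonian, whose projection on the state space is required to be invertible. We prove the comparison theorem without invertibility. The Hamiltonian is only Lipschitz and need not be convex on the fibres; its characteristics may branch, cross and focus. We work with an isolated family of characteristics and assume that, at each point of the reference trajectory, no other characteristic has an action strictly between those of two members of the family. A smooth example shows that this assumption cannot be omitted. The theorem of Stefani and Zezza is recovered. For problems with free initial point, compact control set and convex velocity--cost sets, the resulting sufficient condition for strong local optimality is also necessary.
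\end{abstract}

\noindent\textbf{\textit{MSC Classification.}} 49K15, 49J52, 53D12

\section{Introduction}
This paper concerns the step of the Hamiltonian approach to optimal control in which the cost of a trajectory is bounded below by a function of its end point.

The step descends from Weierstrass's fields of extremals. Stefani and Zezza \cite{SZ} gave it an abstract form which covers regular, bang--bang and singular extremals. They let a horizontal Lagrangian manifold $\Lambda$ evolve under the flow $\hc_t$ of a \emph{super-Hamiltonian}, that is, a function $H$ which dominates the maximised Hamiltonian $F_{\max}$ on $\hc_t(\Lambda)$. Their main result, \cite[Theorem 3.9]{SZ}, bounds the cost of a trajectory by the action of the flow line which reaches its end point. It assumes that the flow is Lipschitz and that $(t,\ell)\mapsto(t,\pi\hc_t(\ell))$ is bi-Lipschitz.

Later work has enlarged the class of extremals which can be treated, but still inverts this projection; see \cite{PS,CP,ABM} for extremals with singular arcs. The recent criterion of Agrachev and Motta for piecewise regular extremals, \cite[Theorem 7.3]{AM}, also requires a bi-Lipschitz projection. Such a hypothesis fails on caustics, and there are minimisers for which no choice of $H$ and $\Lambda$ satisfies it (Section \ref{final}).

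Our goal is to dispense with invertibility, and with uniqueness of the flow as well. The ideas are the following.
\begin{itemize}
\item To replace the flow by the solutions of Clarke's Hamiltonian inclusion for a Lipschitz $H$, which we call characteristics, and to require $H\ge F_{\max}$ only at the final covectors of an isolated family $\wc$ of them.
\item To replace invertibility by a condition on actions: over the reference trajectory, no characteristic outside $\wc$ has an action strictly between those of two members of $\wc$.
\item To lift a trajectory discontinuously, jumping from one characteristic to another. The lift is a limit of periodic solutions of the gradient equation of the action functional, so that it can only lose action at a jump.
\end{itemize}

The main result is Theorem \ref{main}. It implies \cite[Theorem 3.9]{SZ}, through the exactness lemmas of that paper and an auxiliary Hamiltonian (Proposition \ref{source}). For a globally defined $H$ with bounded speed and no blow-up, one can use all the characteristics, and then no condition on actions remains (Corollary \ref{global}). When the control set is compact and the velocity--cost sets are convex we obtain a characterisation of strong local minimisers (Theorem \ref{converse}). It is exact if the initial point is free or can be exactly penalised, and otherwise involves an arbitrarily small error in the end point inequality. We also weaken the hypotheses of the minimum time result \cite[Theorem 3.15]{SZ} (Theorem \ref{time}).

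Our arguments have two sets of antecedents. For $H=F_{\max}$ and compact convex data, comparing all extremals is the classical combination of an existence theorem with the maximum principle \cite{Ce}. This reasoning does not apply to a super-Hamiltonian, whose characteristics need not be trajectories of the control system. For non-convex Hamiltonians, a branch of the action is chosen by the graph selectors of Chaperon, Sikorav, Viterbo and Oh \cite{Ch,Vi,Oh}; see \cite{Mc,Ro} for Hamilton--Jacobi equations and \cite{BO,AOO} for Lipschitz Lagrangians. Selectors are used as subsolutions for a convex Hamiltonian in \cite{PPS}, and Corollary \ref{global} for smooth data can be deduced in the same way. These selectors, however, are attached to a whole Lagrangian, and may leave the branches on which $H\ge F_{\max}$ is known. Our contribution is to keep the lift inside a prescribed family, with estimates that survive for Lipschitz $H$. The gradient equation, and the use of energy bounds to confine its solutions, come from Gromov and Floer \cite{Gr,Fl}. The reduction to Euclidean space is a device of Chekanov and Brunella \cite{Br}. We use no result from symplectic topology; the topological tool is the Leray--Schauder continuation theorem.

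\subsection{The problem}
We study the problem of minimising
\begin{equation}
J(T,\xi,\upsilon)=c_0(\xi(0))+c_f(\xi(T))+\int_0^T f^0(\xi(t),\upsilon(t))\,dt
\end{equation}
subject to
\begin{subequations}
\begin{gather}
\dot\xi(t)=f(\xi(t),\upsilon(t))\ \text{ a.e.},\qquad \upsilon\in L^\infty([0,T],U),\quad U\subseteq\R^m,\label{sys}\\
\xi(0)\in N_0,\qquad \xi(T)\in N_f.\label{ends}
\end{gather}
\end{subequations}
The state space $M$ is a connected paracompact smooth manifold, $N_0$ and $N_f$ are embedded submanifolds, and the data are smooth on $M$ or on $M\times\R^m$. The time $T>0$ is fixed or free. A \emph{trajectory} is a solution of \eqref{sys}; it is \emph{admissible} if it satisfies \eqref{ends}.

We fix an admissible triple $(\tf,\wh\xi,\wh\upsilon)$, with cost $\wh J$, graph $\wh\Gamma$ and final point $\xf$, and an interval $I=[0,b]$ with $b>\tf$. We put $\nc=\{\tf\}\times N_f$ if the final time is fixed and $\nc=I\times N_f$ otherwise.

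\begin{definition}\label{slm}
We call $\wh\xi$ a strong local minimiser if $\wh\Gamma$ and $(\tf,\xf)$ have neighbourhoods $\uc$ and $\oc$ in $I\times M$ such that $J\ge\wh J$ for all admissible trajectories with graph in $\uc$ and $(T,\xi(T))\in\oc$.
\end{definition}

\section{Notations and preliminary results}
\subsection{Symplectic notations}
Let $\pi:T^*M\to M$ be the cotangent bundle and $\bsi=dp\wedge dq$ its symplectic form. The field $\vec h$ of a $C^1$ function $h$ is defined by $dh=\bsi(\cdot,\vec h)$. If $h$ is locally Lipschitz, $\partial h$ is Clarke's gradient \cite{Cl} and $\vec\partial h$ is the corresponding set of vectors. For a fixed $p_0\in\{0,1\}$ we set
\[
F(\ell,u)=\langle\ell,f(\pi\ell,u)\rangle-p_0f^0(\pi\ell,u),\qquad F_{\max}(\ell)=\sup_{u\in U}F(\ell,u).
\]
The function $F_{\max}$ is lower semicontinuous and may equal $+\infty$.

We embed $M$ as a closed submanifold of $\R^N$ and identify $T^*M$ with $\{(q,p):q\in M,\ p\in T_qM\}\subseteq\R^{2N}$. For $\ell=(q,p)$ we write $|\ell|=|p|$. Let $r:V\to M$ be the nearest point projection of a tubular neighbourhood. Let $\Pi:V\times\R^N\to T^*M$ be the smooth retraction which sends $q$ to $r(q)$ and projects $p$ orthogonally on $T_{r(q)}M$.

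\begin{lemma}\label{red}
Let $h\in C^1(T^*M)$ and $g=h\circ\Pi$. Then $\partial_pg(q,p)\in T_{r(q)}M$. On each compact subset of $V\times\R^N$ we have, with $C$ independent of $h$,
\[
|\Pi_*\vec g-\vec h\circ\Pi|\le C\,\dist(q,M)\,|dh\circ\Pi|.
\]
\end{lemma}
\begin{proof}
The first assertion holds because $g$ depends on $p$ only through its projection. Thus $\vec g$ is tangent to $M\times\R^N$. On this submanifold $\Pi$ is a submersion which preserves $p\,dq$. For every tangent vector $X$ to it,
\[
\bsi(\Pi_*X,\Pi_*\vec g)=\bsi(X,\vec g)=dh(\Pi_*X),
\]
so $\Pi_*\vec g=\vec h\circ\Pi$ when $q\in M$. In general the difference is linear in $dh\circ\Pi$, with smooth coefficients which vanish for $q\in M$.
\end{proof}

\subsection{Characteristics and generalised flows}
Let $\alpha:M\to\R$ be locally Lipschitz. Let $H:I\times T^*M\to\R$ be measurable in $t$ and, on compact subsets of $T^*M$, bounded and Lipschitz uniformly in $t$.

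\begin{definition}
A characteristic is a pair $\kappa=(t,\lambda)$, with $t\in I$ and $\lambda:[0,t]\to T^*M$ Lipschitz, such that
\[
\lambda(0)\in\partial\alpha(\pi\lambda(0)),\qquad \dot\lambda(\tau)\in\vec\partial H_\tau(\lambda(\tau))\ \text{ a.e.}
\]
Its final covector is $\lambda(t)$, its end point is $e(\kappa)=(t,\pi\lambda(t))$, and its action is
\[
\theta(\kappa)=\alpha(\pi\lambda(0))+\int_0^t\bigl\{\langle\lambda,\pi_*\dot\lambda\rangle-H_\tau(\lambda)\bigr\}\,d\tau.
\]
\end{definition}
We extend $\lambda$ to $I$ by a constant and use the distance $|t-t'|+\|\lambda-\lambda'\|_\infty$ between characteristics. Our regularity assumption is the following.

\begin{assumption}\label{reg}
The function $\alpha$ is Lipschitz with compact support. The functions $H_t$ have a common Lipschitz constant and vanish outside a common compact set.
\end{assumption}

Locally defined data can be brought to this form by a cut-off; for global data see Lemma \ref{cut}. A \emph{regularisation} of $(H,\alpha)$ is a sequence $(H^k,\alpha^k)$ which converges to it uniformly, is $C^1$ in the space variables, and satisfies Assumption \ref{reg} uniformly in $k$. We absorb the initial condition into the Hamiltonian by putting
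\[
H_\tau=-\alpha\circ\pi,\qquad H^k_\tau=-\alpha^k\circ\pi\qquad\text{for }\tau\in[-1,0).
\]

\begin{definition}\label{gf}
A generalised flow is a closed set $\cc$ of characteristics for which some regularisation has the following property. Suppose that $k_j\to\infty$, that $t_j\to t$ in $I$, and that absolutely continuous curves $\lambda_j:[-1,b]\to T^*M$ start on the zero section, converge uniformly to $\lambda$ and satisfy
\begin{equation}\label{asym}
\int_{-1}^{t_j}\bigl|\dot\lambda_j-\vec H^{k_j}_\tau(\lambda_j)\bigr|\,d\tau\to0.
\end{equation}
Then $(t,\lambda_{|[0,t]})\in\cc$.
\end{definition}

By the next lemma one may always take all the characteristics. Smaller sets will be used only in Proposition \ref{source}.

\begin{lemma}\label{all}
Under Assumption \ref{reg}, $\theta$ is continuous, $e$ is continuous and proper, and the set of all characteristics is a generalised flow.
\end{lemma}
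\begin{proof}
Mollify $H_\tau\circ\Pi$ and $\alpha\circ r$ at scale $1/k$ and restrict them to $T^*M$ and $M$. For large $k$ this gives a regularisation. If $\ell_j\to\ell$, every cluster point of $dH^{k_j}_\tau(\ell_j)$ belongs to $\partial H_\tau(\ell)$. This follows from the upper semicontinuity and convexity of Clarke's gradient and from the chain rule, since $\Pi$ and $r$ are retractions.

Under \eqref{asym} the bounded functions $\vec H^{k_j}_\tau(\lambda_j)$ converge weakly to $\dot\lambda$ on $[-1,t]$. Mazur's lemma then gives $\dot\lambda\in\vec\partial H_\tau(\lambda)$ a.e. On $[-1,0]$ this says that $x=\pi\lambda$ is constant and that the covector has derivative in the convex set $\partial\alpha(x)$. Hence $\lambda(0)\in\partial\alpha(x)$, which proves the last assertion.

The same use of Mazur's lemma shows that a limit of characteristics is a characteristic. Characteristics are equi-Lipschitz and have bounded initial covectors, so Ascoli's theorem shows that the continuous map $e$ is proper. Along a convergent sequence the derivatives converge weakly, so the actions converge.
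\end{proof}

We call $(H,\alpha)$ \emph{tame} if all the $H_t$ are $v$-Lipschitz on every fibre, for one constant $v>0$, and the characteristics starting over any compact subset of $M$ stay in a compact subset of $T^*M$.

\begin{lemma}\label{cut}
Let $(H,\alpha)$ be tame and $M_1\subseteq M$ compact. There is a pair satisfying Assumption \ref{reg} which has the same characteristics ending in $I\times M_1$, and which agrees with $(H,\alpha)$ along them.
\end{lemma}
\begin{proof}
Let $M_2$ be the set of points of $M$ at distance at most $5vb$ from $M_1$, and let $\chi\in C_c^\infty(M,[0,1])$ equal $1$ near $M_2$. Take a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$, with $|\varphi'|\le1$. Put
\[
\widetilde\alpha=\chi\alpha,\qquad \widetilde H_t(\ell)=\chi(\pi\ell)\,\varphi(|\ell|/R)\,H_t(\ell).
\]
Over the support of $\chi$ we have $|H_t(\ell)|\le C+v|\ell|$, so $\widetilde H_t$ is $5v$-Lipschitz on the fibres when $R\ge C/v$. For either pair, a characteristic ending over $M_1$ therefore lies over $M_2$. Increase $R$ so that $|\lambda|<R-1$ on the characteristics of $H$ starting over $M_2$. A characteristic of $\widetilde H$ lying over $M_2$ is one of $H$ until $|\lambda|$ reaches $R-\frac12$, which therefore never happens.
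\end{proof}

\section{A Hamiltonian approach without invertibility}
In Section \ref{cartan} we estimate the integral of the Cartan form $p\,dq-H\,dt$ on a suitable lift of an arbitrary curve. This estimate takes the place of the exactness of that form in \cite{SZ}, and does not involve the control problem. We apply it to costs in Section \ref{super} and derive optimality conditions in Sections \ref{abstr} and \ref{mint}.

\subsection{The Cartan form along an arbitrary curve}\label{cartan}
Let Assumption \ref{reg} hold. Fix a generalised flow $\cc$, an open subset $\wc$ of $\cc$ and a compact set $\Gamma\subseteq I\times M$. In questions of local optimality $\Gamma$ will be $\wh\Gamma$.

\begin{assumption}\label{sep}\
\begin{enumerate}[(i)]
\item The family $\wc$ is isolated: no element of its boundary $\partial\wc$ in $\cc$ ends on $\Gamma$.
\item The elements of $\cc$ with $t=0$ which end on $\Gamma$ belong to $\wc$.
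\item There are no $\kappa_1,\kappa_2\in\wc$ and $\kappa\in\cc\setminus\wc$ with
\[
e(\kappa_1)=e(\kappa)=e(\kappa_2)\in\Gamma,\qquad \theta(\kappa_1)<\theta(\kappa)<\theta(\kappa_2).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
The whole assumption holds if $\wc=e^{-1}(\uc)$ for an open set $\uc\supseteq\Gamma$, whatever the caustics. Condition (iii) also holds if the members of $\wc$ ending at any given point of $\Gamma$ all have the same action. In this second case the characteristics outside $\overline\wc$ need not be known.
\end{remark}

Let $\gamma:[0,T]\to M$ be Lipschitz, $T>0$. A \emph{$\wc$-lift} of $\gamma$ assigns to almost every $t$ the final covector $\mu(t)$ of an element of $\wc$ ending at $(t,\gamma(t))$, in such a way that $\langle\mu,\dot\gamma\rangle-H_t(\mu)$ is bounded and measurable. No continuity is required.

\begin{proposition}\label{key}
Under Assumptions \ref{reg} and \ref{sep}, $\Gamma$ has a neighbourhood $\uc$ with the following property. For every Lipschitz curve $\gamma:[0,T]\to M$ with graph in $\uc$ there are a $\wc$-lift $\mu$ and a $\kappa\in\wc$ ending at $(T,\gamma(T))$ such that
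\begin{equation}\label{keyineq}
\theta(\kappa)\le\alpha(\gamma(0))+\int_0^T\bigl\{\langle\mu(t),\dot\gamma(t)\rangle-H_t(\mu(t))\bigr\}\,dt.
\end{equation}
\end{proposition}

We prepare the proof with some notation and two lemmas. Since $e$ is proper, the sets $e(\partial\wc)$ and $e(\{(0,\lambda)\in\cc\setminus\wc\})$ are closed. By (i) and (ii), some compact neighbourhood $K$ of $\Gamma$ avoids them. Then
\[
\cc'=e^{-1}(K)\cap\wc,\qquad \cc''=e^{-1}(K)\setminus\wc
\]
are compact, and $t>0$ on $\cc''$.

Take the regularisation of Definition \ref{gf}. Let $M_0\subseteq M$ be a compact set over whose complement all the $H^k_\tau$, $\tau\in[-1,b]$, vanish, and let $\chi\in C_c^\infty(V)$ equal $1$ near $M_0$. There is a constant $C_1$ such that $|\partial_q(\chi\,H^k_\tau\circ\Pi)|\le C_1(1+|p|)$. Let $\psi\in C_c^\infty(\R^N,[0,1])$ equal $1$ for $|p|\le3\exp(C_1(b+1))$ and put
\[
G^k_\tau(q,p)=\chi(q)\,\psi(p)\,H^k_\tau(\Pi(q,p)).
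\]
These functions and their gradients are uniformly bounded on $\R^{2N}$.

In the Hilbert space $E=L^2([-1,b],\R^{2N})$ consider the operator
\[
A(y,p)=(-\dot p,\dot y),\qquad \dc=\{z=(y,p)\in W^{1,2}:\ p(-1)=0,\ y(b)=0\}.
\]
It is a symmetric bijection $\dc\to E$ with compact inverse. Hence $E$ has an orthonormal basis of eigenvectors, with eigenvalues $a_i\ne0$ and $|a_i|\to\infty$. For $w=(t,x)\in K$ define
\begin{align*}
S^k(w,z)&=\tfrac12\langle Az,z\rangle-\int_{-1}^tG^k_\tau(x+y,p)\,d\tau,\\
B^k(w,z)(\tau)&=\mathbf 1_{[-1,t]}(\tau)\,\nabla G^k_\tau(x+y(\tau),p(\tau)),\\
D^k(w,z)&=Az-B^k(w,z).
\end{align*}
Here $\frac12\langle Az,z\rangle=\int p\cdot\dot y$, so $S^k$ is the action functional and $D^k$ is its gradient in $z$. By dominated convergence $B^k:K\times E\to E$ is continuous, and $\|B^k\|\le L$ with $L$ independent of $k$. The $S^k$ converge uniformly; we call the limit $S$. On $K\times E$ we use the distance $|w-w'|+\|z-z'\|$.

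\begin{lemma}\label{ps}
Let $k_j\to\infty$, $(w_j,z_j)\in K\times\dc$ and $\|D^{k_j}(w_j,z_j)\|\to0$. A subsequence converges, with $z_j$ converging uniformly, to some $\zeta=(t,x,y,p)\in K\times\dc$. Moreover
\[
\kappa_\zeta:=\bigl(t,\Pi(x+y,p)_{|[0,t]}\bigr)\in\cc,\qquad e(\kappa_\zeta)=(t,x),\qquad\theta(\kappa_\zeta)=S(\zeta).
\]
For large $j$ we have $G^{k_j}_\tau=H^{k_j}_\tau\circ\Pi$ near the curve $(x_j+y_j,p_j)$. The set $Z$ of all such limits is compact, and $\zeta\mapsto\kappa_\zeta$ is continuous on it.
\end{lemma}
\begin{proof}
Since $\|\dot z_j\|=\|Az_j\|\le L+o(1)$, a subsequence converges uniformly and weakly in $W^{1,2}$. Put $q_j=x_j+y_j$. Up to an error which tends to zero in $L^1$, the curve $(q_j,p_j)$ solves Hamilton's equations for $G^{k_j}$ on $[-1,t_j]$ and has zero derivative afterwards.

As $p_j(-1)=0$, Gronwall's lemma gives $|p_j|\le2\exp(C_1(b+1))$ for large $j$. Thus $\psi=1$ near $p_j$. By Lemma \ref{red}, the $1$-Lipschitz function $\dist(\cdot,M)$ then has zero derivative at $q_j$ in the direction $\partial_pG^{k_j}$. Since $q_j(b)\in M$, it follows that $\dist(q_j,M)\to0$ uniformly.

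The factor $\chi$ can now be dropped for large $j$. Indeed, either $r(q_j(\tau))\in M_0$ and $\chi=1$ near $q_j(\tau)$, or $H^{k_j}_\tau\circ\Pi$ vanishes nearby. By Lemma \ref{red} the curves $\lambda_j=\Pi(q_j,p_j)$ satisfy \eqref{asym}, so $\kappa_\zeta\in\cc$.

The limit $q=x+y$ lies in $M$, is constant on $[-1,0]$ and equals $x$ on $[t,b]$. Hence $e(\kappa_\zeta)=(t,x)$ and
\[
S(\zeta)=\int_0^tp\cdot\dot q\,d\tau+\alpha(q(0))-\int_0^tH_\tau(\Pi(q,p))\,d\tau=\theta(\kappa_\zeta).
\]
Finally, $Z$ is closed by a diagonal argument and $\|Az\|\le L$ on it. So it is compact, and convergence in $Z$ is uniform convergence.
\end{proof}

Let $\gamma:[0,T]\to M$ be Lipschitz with graph in $K$. Let $\T$ be the circle obtained by identifying the ends of $[-T,T]$. For $\nu\in[0,1]$, the loop
\[
w_\nu(s)=\bigl(\nu|s|,\gamma(\nu|s|)\bigr),\qquad s\in\T,
\]
runs back and forth along part of the graph. We look for periodic solutions $s\mapsto z^s=(y^s,p^s)$, in $W^{1,2}(\T,E)\cap L^2(\T,\dc)$, of
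\begin{equation}\label{floer}
\partial_sz^s=-k\,D^k(w_\nu(s),z^s).
\end{equation}

\begin{lemma}\label{per}
There is a compact set $Q\subset E$ such that $S$ is continuous on $K\times Q$ and the following statements hold for every $k$.
\begin{enumerate}[(i)]
\item There is a connected set $\Sigma_k\subset[0,1]\times C(\T,Q)$ of solutions $(\nu,z)$ of \eqref{floer} which meets both $\nu=0$ and $\nu=1$.
\item For these solutions $g(s)=S^k(w_\nu(s),z^s)$ is absolutely continuous and
\begin{equation}\label{energy}
g'(s)=-k\,\|D^k(w_\nu(s),z^s)\|^2+m(s),\qquad|m|\le C_\gamma,
\end{equation}
where $C_\gamma$ does not depend on $k,\nu,z$.
\item If $\nu=1$, then for almost every $s\in(0,T)$
\begin{equation}\label{m}
\bigl|m(s)-p^s(s)\cdot\dot\gamma(s)+G^k_s(\gamma(s)+y^s(s),p^s(s))\bigr|\le C_\gamma\|D^k(w_1(s),z^s)\|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $h\in C(\T,E)$ the equation $k^{-1}\partial_su+Au=h$ has a unique periodic solution. Its components in the eigenbasis are
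\[
u_i(s)=\pm\int_0^\infty \exp(-|a_i|\varsigma)\,h_i(s\mp\varsigma/k)\,d\varsigma,\qquad \pm=\operatorname{sign}a_i.
\]
The function $\varsigma\mapsto\sup_i|a_i|^{3/4}\exp(-|a_i|\varsigma)$ is $O(\varsigma^{-3/4})$ at zero and decays exponentially, so it is integrable. Minkowski's inequality, applied to the two signs separately, gives the first of the relations
\[
\sup_s\||A|^{3/4}u(s)\|\le C_A\sup_s\|h(s)\|,\qquad
\int_\T\bigl(k^{-2}\|\partial_su\|^2+\|Au\|^2\bigr)ds=\int_\T\|h\|^2ds,
\]
with $C_A$ independent of $k$. The second follows by squaring the scalar equations and integrating.

Put $Q=\{z:\||A|^{3/4}z\|\le C_AL\}$. This set is compact in $E$. The series $\langle Az,z\rangle=\sum a_iz_i^2$ converges uniformly on it, so $S^k$ and $S$ are defined and continuous on $K\times Q$.

For $z\in Y:=C(\T,E)$, let $\Psi(\nu,z)$ be the solution $u$ with $h(s)=B^k(w_\nu(s),z^s)$. The map $\Psi:[0,1]\times Y\to Y$ is continuous. By the two relations and Ascoli's theorem its range is relatively compact. The Leray--Schauder continuation theorem \cite{LS,Bro} states that, for any such map on a Banach space $Y$, the set $\{(\nu,z):z=\Psi(\nu,z)\}$ has a connected subset meeting $\nu=0$ and $\nu=1$. This proves (i).

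(ii) Termwise differentiation shows that $\frac12\langle Az^s,z^s\rangle$ is absolutely continuous, with derivative $\langle Az^s,\partial_sz^s\rangle$. The integral term of $S^k$ is Lipschitz in $(w,z)$, uniformly in $k$, and its gradient in $z$ is the continuous map $B^k$. So $g$ is absolutely continuous and $g'=\langle D^k,\partial_sz^s\rangle+m$ a.e., where $m$ is the derivative obtained by moving $w_\nu(s)$ with $z^s$ frozen. This gives \eqref{energy}.

(iii) For almost every $s$ we have $z^s\in\dc$, the derivative $\dot\gamma(s)$ exists, and $s$ is a Lebesgue point of $\tau\mapsto G^k_\tau(q,p)$ for all $(q,p)$. For the last property, use a countable dense set of points $(q,p)$ and the Lipschitz bound. At such an $s\in(0,T)$,
\[
m(s)=-G^k_s(\gamma(s)+y^s(s),p^s(s))-\dot\gamma(s)\cdot\int_{-1}^s\partial_qG^k_\tau(\gamma(s)+y^s,p^s)\,d\tau.
\]
On $[-1,s]$ the first component of $D^k$ is $-\dot p^s-\partial_qG^k$, and $p^s(-1)=0$. Hence the integral is $-p^s(s)+O(\|D^k\|)$.
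\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
\emph{Step 1: the neighbourhood.} Split $Z$ into the disjoint compact sets $Z'$ and $Z''$, according to whether $\kappa_\zeta$ belongs to $\cc'$ or to $\cc''$. Choose $d>0$ with $3d\le\dist(Z',Z'')$, the distance to an empty set being infinite. Put
\[
\delta_k(\rho)=\inf\{\|D^k(\zeta)\|:\ \zeta\in K\times\dc,\ \dist(\zeta,Z)\ge\rho\}.
\]
By Lemma \ref{ps}, $\liminf_k\delta_k(\rho)>0$ for every $\rho>0$. We can therefore choose $\varepsilon>0$ and positive numbers $\rho_k\to0$ such that
\[
\delta_k(d)\,d/2\ge\varepsilon\ \text{ for large }k,\qquad k\,\delta_k(\rho_k)^2\to\infty.
\]
Let $K_\varepsilon$ be the set of common end points of triples $\kappa^-,\kappa^+\in\cc'$, $\kappa^0\in\cc''$ with
\begin{equation}\label{triple}
\theta(\kappa^-)\ge\theta(\kappa^0)+\varepsilon,\qquad\theta(\kappa^0)\ge\theta(\kappa^+)+\varepsilon.
\end{equation}
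This set is compact, and it avoids $\Gamma$ by Assumption \ref{sep}(iii). We take $\uc=\operatorname{int}K\setminus K_\varepsilon$. None of these choices depends on a curve.

Now let $\gamma$ have its graph in $\uc$. For $(\nu,z)\in\Sigma_k$ write $\zeta(s)=(w_\nu(s),z^s)$. Integrating \eqref{energy} over $\T$ gives
\begin{equation}\label{small}
k\int_\T\|D^k(\zeta(s))\|^2ds\le2TC_\gamma.
\end{equation}
Hence the measure of $X_k=\{s:\dist(\zeta(s),Z)\ge\rho_k\}$ tends to zero, uniformly over $\Sigma_k$.

\emph{Step 2: the solutions avoid $Z''$.} We claim that, for large $k$,
\[
\Delta(\nu,z):=\min_s\dist(\zeta(s),Z'')>\rho_k\qquad\text{on }\Sigma_k.
\]
We may assume $Z''\neq\emptyset$. The claim holds at $\nu=0$, because $t$ has a positive minimum on $Z''$. Since $\Delta$ is continuous and $\Sigma_k$ is connected, failure of the claim would give, for infinitely many $k$, a solution with $\Delta=\rho_k$.

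For such a solution let the minimum be attained at $s_k^0$. Choose $s_k^-<s_k^0<s_k^+$ with $s_k^\pm\notin X_k$ and $s_k^+-s_k^-\to0$. The points $\zeta(s_k^\pm)$ are at distance less than $\rho_k$ from $Z$, hence from $Z'$. Along a subsequence the three points $\zeta(s_k^-),\zeta(s_k^0),\zeta(s_k^+)$ converge in $K\times Q$ to
\[
\zeta^-\in Z',\qquad\zeta^0\in Z'',\qquad\zeta^+\in Z',
\]
all over the same point $w$ of the graph of $\gamma$.

For large $k$, each of $[s_k^-,s_k^0]$ and $[s_k^0,s_k^+]$ contains an interval on which $\dist(\zeta(s),Z')$ stays in $[d,2d]$ and takes both extreme values. On this interval $\dist(\zeta(s),Z)\ge d$. Since $w_\nu$ varies there by $o(1)$, the curve $z^s$ has length at least $d/2$. Thus, on each of the two intervals,
\[
\int k\|D^k\|^2ds=\int\|D^k\|\,\|\partial_sz^s\|\,ds\ge\delta_k(d)\,d/2\ge\varepsilon.
\]
By \eqref{energy}, both $g(s_k^-)-g(s_k^0)$ and $g(s_k^0)-g(s_k^+)$ are at least $\varepsilon-o(1)$. Recall that $S^k\to S$ uniformly and that $S$ is continuous on $K\times Q$. In the limit the characteristics of $\zeta^-,\zeta^0,\zeta^+$ satisfy \eqref{triple}. So $w\in K_\varepsilon$, a contradiction.

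\emph{Step 3: the lift.} For each large $k$ take an element of $\Sigma_k$ with $\nu=1$, and denote the associated functions by $\zeta_k$ and $m_k$. By Step 2, $\dist(\zeta_k(s),Z')<\rho_k$ for $s\notin X_k$. Choose two times in $[0,T]\setminus X_k$, tending to $0$ and to $T$. Along a subsequence the corresponding values of $\zeta_k$ converge to points of $Z'$ over $(0,\gamma(0))$ and $(T,\gamma(T))$. The characteristic of the first point has action $\alpha(\gamma(0))$; let $\kappa\in\wc$ be that of the second. By \eqref{energy} and Fatou's lemma,
\[
\theta(\kappa)-\alpha(\gamma(0))\le\int_0^T\overline m(s)\,ds,\qquad\overline m=\limsup_km_k.
\]
By \eqref{small} we may suppose the subsequence chosen so that, for almost every $s$, we have $\|D^k(\zeta_k(s))\|\to0$ and $s\notin X_k$ for large $k$. Fix such an $s\in(0,T)$ at which \eqref{m} holds for all $k$. Apply Lemma \ref{ps} to a further subsequence along which $m_k(s)\to\overline m(s)$. Its limit belongs to $Z'$ and gives an element of $\wc$ ending at $(s,\gamma(s))$. If $\mu(s)$ is its final covector, uniform convergence and \eqref{m} yield
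\[
\overline m(s)=\langle\mu(s),\dot\gamma(s)\rangle-H_s(\mu(s)).
\]
As $\overline m$ is bounded and measurable, $\mu$ is a $\wc$-lift and \eqref{keyineq} holds.
\end{proof}

\subsection{The super-Hamiltonian and the comparison of costs}\label{super}
The next assumption is the only link between $(H,\alpha)$ and the control problem.

\begin{assumption}\label{sup}\
\begin{enumerate}[(i)]
\item For almost every $t$, $H_t(\lambda(t))\ge F_{\max}(\lambda(t))$ for all $(t,\lambda)\in\wc$.
\item $\alpha(x)\le p_0c_0(x)$ for all $x\in N_0$ with $(0,x)$ in some neighbourhood of $\Gamma$.
\end{enumerate}
\end{assumption}

We do not require $\wh\xi$ to be the projection of a characteristic. Define
\[
\Phi(t,x)=p_0c_f(x)+\inf\{\theta(\kappa):\ \kappa\in\wc,\ e(\kappa)=(t,x)\}.
\]
Our main result is the following.

\begin{theorem}\label{main}
Under Assumptions \ref{reg}, \ref{sep} and \ref{sup} there is a neighbourhood $\uc$ of $\Gamma$ such that every admissible trajectory $\xi:[0,T]\to M$ with graph in $\uc$ has a $\wc$-lift $\mu$ for which
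\begin{equation}\label{cost}
p_0J(T,\xi,\upsilon)\ \ge\ \Phi(T,\xi(T))+\int_0^T\bigl\{H_t(\mu)-F(\mu,\upsilon)\bigr\}\,dt\ \ge\ \Phi(T,\xi(T)).
\end{equation}
\end{theorem}
\begin{proof}
Take $\uc$ from Proposition \ref{key}, and shrink it so that Assumption \ref{sup}(ii) holds in it. The trajectory $\xi$ is Lipschitz and $\langle\mu,\dot\xi\rangle=F(\mu,\upsilon)+p_0f^0(\xi,\upsilon)$. So \eqref{keyineq} reads
\begin{equation}\label{run}
\alpha(\xi(0))+p_0\int_0^Tf^0(\xi,\upsilon)\,dt\ge\theta(\kappa)+\int_0^T\bigl\{H_t(\mu)-F(\mu,\upsilon)\bigr\}\,dt.
\end{equation}
Add $p_0c_f(\xi(T))$ to both sides and use Assumption \ref{sup}.
\end{proof}

For tame data nothing has to replace invertibility, and the region of comparison need not be small.

\begin{corollary}\label{global}
Let $(H,\alpha)$ be tame, with $\alpha\le p_0c_0$ on $N_0$, and let $\uc\subseteq I\times M$. Suppose that, for almost every $t$, $H_t\ge F_{\max}$ at the final covectors of the characteristics ending in $\uc$ at time $t$. Then every admissible trajectory with graph in $\uc$ satisfies
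\[
p_0J(T,\xi,\upsilon)\ge p_0c_f(\xi(T))+\theta(\kappa)
\]
for some characteristic $\kappa$ ending at $(T,\xi(T))$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{cut} with $M_1=\xi([0,T])$. Let $\Gamma$ be the graph of $\xi$ and let $\wc=\cc$ consist of all characteristics. Proposition \ref{key} gives \eqref{run}, and the last integral there is non-negative.
\end{proof}

We now compare Theorem \ref{main} with \cite{SZ}. Under the hypotheses of \cite[Theorem 3.9]{SZ}, the projected flow covers an open set $\mathcal V\subseteq I\times M$ simply. Let $\alpha_t(x)$ be the action of the flow line through $(t,x)$. The conclusion of that theorem is
\[
p_0J(T,\xi,\upsilon)\ge p_0c_f(\xi(T))+\alpha_T(\xi(T))
\]
for admissible trajectories with graph in $\mathcal V$; it is written there after subtracting the equality which holds for $\wh\xi$. The next statement, with $\Gamma$ the graph of $\xi$, shows that this is a case of \eqref{cost}. An auxiliary Hamiltonian is needed because \cite{SZ} does not require $H$ to be Lipschitz.

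\begin{proposition}\label{source}
Under the hypotheses of \cite[Theorem 3.9]{SZ}, for every compact $\Gamma\subset\mathcal V$ there are data satisfying Assumptions \ref{reg}, \ref{sep} and \ref{sup} such that each $(t,x)$ near $\Gamma$ is the end point of exactly one element of $\wc$. Its final covector is $d\alpha_t(x)$ and its action is $\alpha_t(x)$.
\end{proposition}
\begin{proof}
By \cite[Lemmas 3.4 and 3.13]{SZ} and the hypotheses, $\alpha_t(x)$ and $d\alpha_t(x)$ are locally Lipschitz in $(t,x)$, we have $\alpha_0=p_0c_0$ on $N_0$, and
\begin{equation}\label{hj}
-\partial_t\alpha_t\ge F_{\max}(d\alpha_t)\quad\text{a.e. in }\mathcal V.
\end{equation}
Multiply $\alpha_t(x)$ by a smooth function with compact support in $\mathcal V$, equal to $1$ on an open set $\mathcal V'\supset\Gamma$, and keep the same name for the product. Its difference quotients in $t$ are equi-Lipschitz in $x$. For almost every $t$ they converge on a countable dense set, hence uniformly. So the $\partial_t\alpha_t$ are equi-Lipschitz; we set them equal to zero at the exceptional times. By lower semicontinuity of $F_{\max}$, for almost every $t$ the inequality \eqref{hj} holds at all points $(t,x)\in\mathcal V'$.

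With $\varphi$ as in Lemma \ref{cut} and $R$ large, take the initial function $\alpha_0$ and the Hamiltonian
\[
\widetilde H_t(\ell)=-\varphi(|\ell|/R)\,\partial_t\alpha_t(\pi\ell).
\]
Regularise them by replacing $\alpha_t$ with its mollification $\alpha_t^k$ in $x$, and put $\alpha^k_\tau=(1+\tau)\alpha^k_0$ for $\tau<0$. The curves $\tau\mapsto d\alpha^k_\tau(x)$, with $x$ fixed, solve the regularised equations. As in Lemma \ref{all}, their limits $\tau\mapsto d\alpha_\tau(x)$, $0\le\tau\le t$, are characteristics. These form a closed set $\cc$ and have action $\alpha_t(x)$.

Let $\lambda_j=(x_j,p_j)$ be as in Definition \ref{gf}. As long as $|p_j|<R$, the derivative of $p_j-\nabla\alpha^{k_j}_\tau(x_j)$ is bounded by a fixed multiple of the integrand in \eqref{asym}, because the $\nabla\alpha^k_\tau$ are equi-Lipschitz in $x$. This difference vanishes at $\tau=-1$. So it tends to zero uniformly, and $|p_j|$ never reaches $R$. Thus $\cc$ is a generalised flow, and $\wc=e^{-1}(\mathcal V')$ has the required properties.
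\end{proof}

\subsection{Sufficient and necessary optimality conditions}\label{abstr}
From now on $p_0=1$ and $\Gamma=\wh\Gamma$.

\begin{theorem}\label{suff}
Under Assumptions \ref{reg}, \ref{sep} and \ref{sup}, if $\Phi\ge\wh J$ on a neighbourhood of $(\tf,\xf)$ in $\nc$, then $\wh\xi$ is a strong local minimiser.
\end{theorem}
\begin{proof}
This follows from \eqref{cost}.
\end{proof}

Under the usual compactness and convexity hypotheses there is a converse. Put $\alpha^{(j)}=c_0+j\dist(\cdot,N_0)$, and let $(P_j)$ be the problem with free initial point and initial cost $\alpha^{(j)}$.

\begin{theorem}\label{converse}
Suppose that $U$ is compact and that, for each $x$, the velocity--cost set $\{(f(x,u),f^0(x,u)+\rho):u\in U,\ \rho\ge0\}$ is convex.
\begin{enumerate}[(i)]
\item There are data satisfying the hypotheses of Theorem \ref{suff} if and only if $\wh\xi$ is a strong local minimiser of some $(P_j)$. In particular, if $N_0=M$, such data exist if and only if $\wh\xi$ is a strong local minimiser.
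\item For arbitrary $N_0$, $\wh\xi$ is a strong local minimiser if and only if there are neighbourhoods $\uc$ of $\wh\Gamma$ and $\oc$ of $(\tf,\xf)$, and a Hamiltonian with $H\ge F_{\max}$ over $\uc$, with the following property. For each $\epsilon>0$ there is an $\alpha$, equal to $c_0$ on $N_0$, such that $(H,\alpha)$ is tame and
\begin{equation}\label{eps}
c_f(x)+\theta(\kappa)\ge\wh J-\epsilon\qquad\text{whenever }e(\kappa)=(t,x)\in\oc\cap\nc.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If the data in (i) exist, then $\alpha\le\alpha^{(j)}$ near $\wh\xi(0)$ for large $j$, since $\alpha-c_0$ is Lipschitz there and non-positive on $N_0$. Theorem \ref{suff} does not use the smoothness of $c_0$, so it applies to $(P_j)$. The condition in (ii) is sufficient by Corollary \ref{global}, on letting $\epsilon\to0$.

For the opposite implications, let $\uc_1$ and $\oc$ be neighbourhoods as in Definition \ref{slm}, for $(P_j)$ in case (i) and for the original problem in case (ii). We may take $\uc_1$ open and relatively compact, with $N_0$ relatively closed in its slice at $t=0$. Choose a smooth $\eta:I\times M\to[0,1]$ which vanishes on an open neighbourhood $\uc$ of $\wh\Gamma$ and equals $1$ outside a compact set $K_1\subset\uc_1$. Shrink $\oc$ so that $\oc\subset\uc\cap\{t>0\}$ and $\oc\cap\nc$ is compact. Let $\chi\in C^\infty_c(M,[0,1])$ equal $1$ on the projection of $\uc_1$, and put
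\[
H_t(\ell)=\chi(\pi\ell)F_{\max}(\ell)-C\eta(t,\pi\ell),\qquad C>0.
\]
Characteristics have base speed at most $\max|\chi f|$, and the derivative of the covector grows at most linearly in $|\ell|$. So every pair $(H,\alpha^{(j)})$ is tame.

Let $\kappa=(t,\lambda)$ end at $(t,x)\in\oc\cap\nc$ and put $\xi=\pi\lambda$. The gradient $\partial H_\tau$ is the convex hull of the differentials of those functions $\chi F(\cdot,u)-C\eta$ which attain the maximum \cite[Section 2.8]{Cl}. Hence, almost everywhere,
\begin{equation}\label{relax}
\bigl(\dot\xi,\ \langle\lambda,\dot\xi\rangle-H_\tau(\lambda)-C\eta(\tau,\xi)\bigr)\in\chi(\xi)\operatorname{co}\,(f,f^0)(\xi,U).
\end{equation}
Suppose that the graph of $\xi$ leaves $K_1$. Then $\eta$ passes from $1$ to $0$ along it, and the speed bound gives $\int\eta\,d\tau\ge\eta_0>0$. Thus $c_f(x)+\theta(\kappa)\ge C\eta_0-C_0$, where $\eta_0$ and $C_0$ do not depend on $C$, $j$ or $\kappa$. We fix $C$ so that $C\eta_0-C_0\ge\wh J$.

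If the graph stays in $K_1$, then \eqref{relax}, convexity and Filippov's selection lemma \cite{Ce} give a control $\upsilon$ for $\xi$ with
\begin{equation}\label{pen}
c_f(x)+\theta(\kappa)\ge J(t,\xi,\upsilon)+j\dist(\xi(0),N_0).
\end{equation}
In case (i) the right hand side is at least $\wh J$. Apply Lemma \ref{cut} with $M_1$ containing the projection of $\uc_1$, let $\cc$ be the set of all characteristics, and take $\wc=e^{-1}(\uc)$. The hypotheses of Theorem \ref{suff} then hold.

In case (ii), suppose that for some $\epsilon$ inequality \eqref{eps} fails for every $\alpha^{(j)}$. By \eqref{pen} there are trajectories $\xi_j$ with graph in $K_1$, end point in $\oc\cap\nc$, cost at most $\wh J-\epsilon$, and $\dist(\xi_j(0),N_0)=O(1/j)$. A subsequence converges uniformly. By Filippov's closure theorem for compact controls and convex velocity--cost sets \cite{Ce}, the limit is a trajectory of cost at most $\wh J-\epsilon$. It is admissible, has its graph in $\uc_1$ and ends in $\oc$, which is a contradiction.
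\end{proof}

\subsection{The minimum time problem}\label{mint}
Let $c_0=c_f=0$ and $f^0=1$, with free final time. Here it is enough to check the end point inequality at the single time $\tf$.

\begin{theorem}\label{time}
Let Assumptions \ref{reg}, \ref{sep} and \ref{sup} hold with $p_0=1$ and $\Gamma=\wh\Gamma$, and suppose that
\begin{enumerate}
\item $F_{\max}>-1$ at the final covector of every element of $\wc$ ending at $(\tf,\xf)$;
\item $\Phi(\tf,x)\ge\tf$ for $x\in N_f$ near $\xf$.
\end{enumerate}
Then $\wh\xi$ is a strong local minimiser for the minimum time problem.
\end{theorem}
\begin{proof}
Let $\uc$ be as in the proof of Theorem \ref{main}. Since $\cc'$ is compact and $F_{\max}$ is lower semicontinuous, there are $\delta>0$ and a neighbourhood $\oc=(\tf-\delta,\tf+\delta)\times O\subset\uc$ of $(\tf,\xf)$ such that $F_{\max}\ge-1+\delta$ at the final covectors of the elements of $\wc$ ending in $\oc$. We may assume that hypothesis 2 holds on $O\cap N_f$.

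Suppose that an admissible $\xi$ has its graph in $\uc$ and ends in $\oc$ at a time $T<\tf$. Extend it by a constant to $[0,\tf]$ and apply Proposition \ref{key}. By Assumption \ref{sup}, $\alpha(\xi(0))\le0$, and the integrand in \eqref{keyineq} is at most $1$ on $[0,T]$ and at most $1-\delta$ on $[T,\tf]$. Hence
\[
\tf\le\Phi(\tf,\xi(T))\le T+(1-\delta)(\tf-T)<\tf,
\]
a contradiction.
\end{proof}

\begin{remark}
In \cite[Theorem 3.15]{SZ} the Hamiltonian along the flow is assumed to be Lipschitz in $(t,x)$ near $(\tf,\xf)$, and $d\alpha_t$ is assumed to annihilate $TN_f$ near that point. The second assumption at $t=\tf$ alone gives hypothesis 2 for the data of Proposition \ref{source}. Hypothesis 1 holds in that setting because the maximum principle gives $F_{\max}\ge0$ at the final reference covector. So the first assumption can be dropped.
\end{remark}

\section{Final comments}\label{final}
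We have not addressed strictness of the minimum or second order conditions. We close with two examples on the scope of Theorem \ref{main}. Both concern the fixed time problem
\[
\text{minimise }\ -\tfrac12\xi(0)^2+\int_0^{\tf}\upsilon^2dt,\qquad\dot\xi=\upsilon\in[-1,1],\qquad\xi(\tf)=0
\]
on $M=\R$, with free initial point and $\wh\xi=0$. Here $\wh J=0$, and $F_{\max}(p)\le p^2/4$ with equality for $|p|\le2$. Take $\alpha=c_0$ and a $C^1$ Hamiltonian $H_t(p)$ with bounded derivative, so that Lemma \ref{cut} applies. Characteristics are labelled by $(t,p)$, with $p$ constant. Their final positions and actions are
\[
x=-\partial_pg,\qquad\theta=px+g,\qquad\text{where }\ g(t,p)=\tfrac12p^2-\int_0^tH_\tau(p)\,d\tau.
\]

\begin{itemize}
\item \textbf{A minimiser which no bi-Lipschitz projection detects.}\\
Let $\tf=2$, $H=F_{\max}$, and let $\wc$ consist of all characteristics ending near $\wh\Gamma$. All those with $|p|\le2$ focus at $(2,0)$. Since $g(2,p)\ge0$, Theorem \ref{suff} applies.

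No choice of $H$ and $\Lambda$ satisfies the hypotheses of \cite[Theorem 3.9]{SZ}. Otherwise, by Proposition \ref{source} and \eqref{run}, there would be a $C^1$ function $\alpha_2$ with $\alpha_2(0)=0$ such that $\alpha_2(x)$ is at most the cost of every trajectory near $\wh\xi$ ending at $(2,x)$. Straight lines starting at $\pm\epsilon$, for a small fixed $\epsilon>0$, would give $\alpha_2(x)\le x^2/2-\epsilon|x|$ near zero, which is impossible.

\item \textbf{Assumption \ref{sep}(iii) cannot be omitted.}\\
Let $\tf=5$. The trajectory $\epsilon(1-t/5)$ costs $-3\epsilon^2/10$, so $\wh\xi$ is not a local minimiser. Write $s=p^2/2$ and $P(s)=1-s+s^2/2\ge\frac12$. Take $\beta\in C_c^\infty((0,1))$ with $\beta\ge0$ and $\int(1-s)\beta\,ds>40/3$, and put $n=\beta'/(1-s)$. Let $\phi$ be smooth and non-increasing, with $\phi(0)=1$ and $\phi(t)=0$ for $t\ge\frac14$. Define
\begin{gather*}
g^*(t,s)=\int_0^s(P(\varsigma)-t)(1+\beta'(\varsigma))\,d\varsigma+\tfrac12n(s)(P(s)-t)^2,\\
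g=g^*+\phi(t)\bigl(s-g^*(0,s)\bigr).
\end{gather*}
Then $g=s$ at $t=0$. Let $H=-\partial_tg$ for $|p|\le3$, cut off smoothly for larger $|p|$. We have
\[
\partial_sg^*=(P-t)\bigl(1+\tfrac12n'(P-t)\bigr),\qquad\partial_sg_{|s=0}=1-t.
\]
Hence the compact set $\{p=0\}\cup\{t=P(s)\}$, $0\le t\le5$, on which $s\le4$, is isolated among the characteristics ending on $\wh\Gamma$. A small neighbourhood $\wc$ of it satisfies Assumption \ref{sep}(i) and (ii).

Near $p=0$ we have $H\ge s\ge F_{\max}$. On $t=P(s)$ with $s>0$ we have $H=s+\beta>F_{\max}$. So Assumption \ref{sup} holds if $\wc$ is small enough. The elements of $\wc$ ending at $(5,0)$ have $s=0$ or $s=4$, and their actions are
\[
0\qquad\text{and}\qquad-\frac{40}3+\int_0^1(1-s)\beta\,ds>0.
\]
Thus $\Phi(5,0)=\wh J$. All the hypotheses of Theorem \ref{suff} except Assumption \ref{sep}(iii) hold, with smooth data, and the conclusions of Theorems \ref{main} and \ref{suff} fail.
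\end{itemize}

\end{document}
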